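# Square, Then Cube: A Short Proof of Square-Root Queueing for Random Spraying in Fully Loaded Fat Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a failure-free three-level fat tree in which every host sends $m$ packets at line rate, following a random permutation. McClure et al. proved that random packet spraying builds average queues of size $\Theta(\sqrt m)$ on both uplinks and downlinks, when upstream queueing delays are neglected.

We give a simpler proof. Once shifted by half a packet, each queue obeys a recursion of the form $R_t=|R_{t-1}+\xi_t|$. Its square gives the upper bound and its cube gives the lower bound, with Jensen's inequality as the only tool. We also give a short deterministic proof that destination-based rotation, including Ofan, has $O(1)$ queues under this workload in any fixed such fat tree. That proof applies to the algorithms themselves and needs no queueing approximation. Finally, for a fixed fat tree, we show that the square-root law remains true when upstream delays are included.

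## 1 Introduction

**Load balancing at line rate.** The collectives of AI training leave a network with no spare capacity, so the imbalance caused by a load-balancing (LB) scheme accumulates in its queues. McClure et al. [1] compare LB schemes by how the average queue size $q(m)$ grows with the message size $m$. Their main theorem [1, Thm. 1] concerns random spraying under a random permutation. It gives $\Theta(\sqrt m)$ growth for both uplinks and downlinks, neglecting upstream queueing delays. They contrast this with $\Theta(1)$ queues for approximate models of *destination-based rotation* (DR), and in particular of their algorithm Ofan.

**The existing proof.** The proof in [1, App. B] uses a different argument in each direction. The lower bound imports the Berend–Kontorovich estimate of the mean absolute deviation of a binomial variable [6], and integrates it over time. The upper bound writes the queue as a maximum over past intervals, using Lindley's formula, and applies Doob's maximal inequality. We know of no simpler earlier proof.

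**A single recursion.** We replace both arguments with one calculation about a single time slot. It rests on three observations.

**(1) Shift.** Add half a packet to the backlog. Serving an empty queue would take this quantity to $-1/2$, whereas its true value is $+1/2$. The boundary at zero is therefore just an absolute value.

**(2) Square.** Squaring removes the absolute value. The second moment grows by at most one per slot, which is the upper bound. On a fully loaded link, we obtain the second moment exactly.

**(3) Cube.** On such a link, the third moment grows in each slot by at most a constant times the expected queue size. Yet the second moment forces it to reach order $m^{3/2}$ within $m$ slots. Hence the time-averaged queue has order at least $\sqrt m$.

**Contributions.** All our results assume line-rate permutation traffic, equal-size packets and infinite FIFO buffers, with no failures or ACKs.

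- We prove [1, Thm. 1] in full, from the first three moments of a binomial variable and Jensen's inequality. As in [1], the constants do not depend on the network size (Thm. 1).
- We prove by one counting argument that Ofan, pOfan, DRB and Ethereal have bounded queues at every layer of a fixed fat tree (Thm. 2). This replaces the approximate models behind [1, Thms. 3, 4, 5 and 7].
- As a separate extension, we remove the assumption on upstream delays from Thm. 1, with constants that then depend on the network (Thm. 3).

We set up the model in §2, state the results in §3, and discuss their limits and origins in §§4–5. The proof of the main theorem needs only §2 and Appendix A.

## 2 Background and Methodology

### 2.1 Network and Workload

**Topology.** The fat tree has radix $k=2w$, with $w\ge2$. Each of its $k$ pods has $w$ edge switches, fully connected to $w$ aggregation switches. Each edge switch serves $w$ hosts, for a total of $n=2w^3$ hosts. Aggregation switch $i$ of every pod is connected to the cores $(i,1),\dots,(i,w)$.

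The $5n$ switch output queues form five layers of $n$ queues each:
$$E\to A,\qquad A\to C,\qquad C\to A,\qquad A\to E,\qquad E\to H.$$
The first two layers are *uplinks* and the others are *downlinks*. Packets follow shortest paths, so they visit the layers in this order, possibly skipping some.

**Queues.** Each queue is FIFO, infinite and initially empty, and transmits a packet in one time unit. Simultaneous arrivals are ordered arbitrarily. The queue size includes the packet being transmitted. Excluding it would change the size by at most one.

**Traffic.** Every host sends one flow of $m$ packets, and the destinations form a uniformly random derangement. The $t$-th packet of a flow has *nominal time* $t-1$. It reaches its edge switch after a further fixed offset, which may depend on the host. All offsets and link latencies lie in $[0,\lambda]$ for a constant $\lambda$.

**Metric.** Following [1], $q(m)$ is the expected queue size, averaged over all $5n$ queues and over the sending period $[0,m]$. It is the sum of an uplink contribution $q_\uparrow(m)$ and a downlink contribution $q_\downarrow(m)$.

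**Upstream delays.** To *neglect upstream queueing delays* is to let a packet join each queue on its route at the time it would arrive if it had never waited. Without this simplification, we speak of the *exact network*.

### 2.2 LB Algorithms

A path of a flow is specified by a *label* $(i,j)\in\{1,\dots,w\}^2$. Here $i$ is the uplink taken at the edge switch and $j$ is the uplink taken at the aggregation switch. Coordinates that the flow does not need are ignored.

**Random spraying.** In RPS [3] and RSQ [1], packets have independent uniform labels. The host draws the label in RPS and the switches draw it in RSQ, which makes no difference to the analysis.

**Host rotation.** In DRB [4], and in Ethereal [5] as described in [1], each source goes through the shortest paths of its flow in a fixed cyclic order.

**Switch rotation.** A *pointer* assigns its successive packets to the $w$ uplinks of its switch in a fixed cyclic order. In Ofan [1], an edge switch has one pointer per destination edge switch, and an aggregation switch has one per destination pod. In pOfan [1], the input ports are partitioned into pipes, each with its own such pointers.

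### 2.3 Link Loads

Let $r(\ell)$ be the number of hosts below link $\ell$. It is $1$ for a host link, $w$ between edge and aggregation, and $w^2$ between aggregation and core.

**Property 1.** *Under any permutation, at most $r(\ell)$ flows can use $\ell$. Each of them has a fraction $1/r(\ell)$ of its shortest paths through $\ell$.*

*Proof.* Such a flow has its source (for an uplink) or its destination (for a downlink) among these $r(\ell)$ hosts. In the three cases above, passing through $\ell$ fixes zero, one or two coordinates of the label, respectively. ∎

## 3 Queue-Size Bounds

### 3.1 Random Spraying

**Square-root growth.** By Property 1, each round of packets offers a link a binomial number of packets with mean at most one. On a constant fraction of the uplinks and of the downlinks, the mean is exactly one and the variance is at least $1/2$. Squaring and cubing the queue recursion then gives the main theorem of [1] (proof in Appendix A).

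**Theorem 1.** *In the setting of §2, neglecting upstream queueing delays, RPS and RSQ satisfy*
$$\min\{q_\uparrow(m),\,q_\downarrow(m)\}\ \ge\ \frac{\sqrt m}{29}-O(1),\qquad q(m)\ \le\ \sqrt m+O(1),$$
*where the $O(1)$ terms depend only on $\lambda$. Hence $q_\uparrow(m)$, $q_\downarrow(m)$ and $q(m)$ are all $\Theta(\sqrt m)$, uniformly in $k\ge4$.*

For comparison, the argument of [1] gives leading constants $2/75$ and $4$, so the simplification loses nothing.

### 3.2 Destination-Based Rotation

**Bounded queues.** A pointer splits its traffic evenly up to one packet. A link whose arrivals never exceed its capacity by more than a constant causes only a constant delay. In turn, a constant delay adds only a constant to the bursts seen at the next layer. Since there are five layers, all queues stay bounded (proof in Appendix B).

**Theorem 2.** *In the exact network of §2, under Ofan, pOfan, DRB or Ethereal, every queue is at all times bounded by a constant that depends only on $k$ and $\lambda$. This holds for every permutation, all cyclic orders and all starting positions. For the random derangement, $q_\uparrow(m)$, $q_\downarrow(m)$ and $q(m)$ are all $\Theta(1)$.*

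### 3.3 Upstream Delays

**Can uplinks smooth the traffic?** In the exact network, the uplink queues might conceivably absorb the fluctuations and protect the downlinks. To see why they do not, exchange the labels of two packets sent in the same round by neighboring hosts to other pods. Every uplink is offered the same traffic as before, but the downlinks in general are not. This leaves fluctuations that the uplinks cannot remove (proof in Appendix C).

**Theorem 3.** *Fix $k\ge4$ and $\lambda$. In the exact network of §2, RPS and RSQ satisfy $q_\uparrow(m)=\Theta(\sqrt m)$ and $q_\downarrow(m)=\Theta(\sqrt m)$, with constants that may depend on $k$ and $\lambda$.*

## 4 Discussion

**Scope.** Thms. 2 and 3 determine the growth in $m$, and we have not optimized their dependence on $k$. In particular, the downlink constant in our proof of Thm. 3 is far too small for numerical predictions. That extension also uses Doob's inequality and the central limit theorem, which Thms. 1 and 2 do not need. We do not revisit the results of [1] on linear queue growth or on packet sizes.

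## 5 Related Work

**Fat-tree LB.** The closest work is [1], whose predecessor [2] already states the $\Omega(\sqrt m)$ bound. We take from [1] the model and the idea of testing the links of an edge switch that has no internal flow. For DR, Cao et al. [4] report bounded queues for DRB as the load approaches 100%. The appendices of [1] give deterministic bounds for the first layer, and show that Ofan balances rates using *mandatory waypoints*. The streams of our Appendix B are a packet-counting version of that idea.

**Moment methods.** Squaring a queue recursion is classical [8, 9]. So is using the next higher power to control a given moment in steady state; see the account in [10]. The chain $R_t=|R_{t-1}+\xi_t|$ is the standard reflected random walk [11, §7.2]. We combine these tools over a finite horizon at load one, where the drift of the cube produces exactly the time average we need. Liang et al. [12] prove related square-root lower bounds for the peak queue size.

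**Network calculus.** Lemma 2 and the method of propagating burst bounds through a network are due to Cruz [7]. We reprove the little that we use. Andrews and Zhang [13] analyze random routing in a load-balanced router with speedup. They count external arrivals over a window widened by the upstream delay, as we do in Step 1 of Appendix C.

## 6 Conclusion

For line-rate permutation traffic in a fat tree, the square-root theorem of [1] follows from the square and the cube of one recursion. For a fixed fat tree, both this law and the bounded queues of destination-based rotation also hold with upstream queueing taken into account.

## A Proof of Thm. 1: Square-Root Scaling

**Proof overview.** We bound a single queue from both sides, and then average over the links.

**Lemma 1.** *An initially empty queue receives $X_t$ packets at the start of slot $t$ and, if nonempty, transmits one packet during the slot. The $X_t$ are independent $\mathrm{Bin}(f,1/r)$ variables with $f\le r$. Let $N_t$ be the queue size during slot $t$, and let $\bar N=\frac1m\sum_{t=1}^m\mathbb E N_t$. Then $\bar N\le\sqrt m+1$. If $f=r\ge2$, then also $\bar N\ge\frac13\sqrt{m/2}$.*

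*Proof.* **Shift.** Let $R_t$ be $\frac12$ plus the number of packets left at the end of slot $t$, so that $R_0=\frac12$. Let $\xi_t=X_t-1$, which is independent of $R_{t-1}$. Then $R_{t-1}+\xi_t=N_t-\frac12$. This equals $R_t$ unless $N_t=0$, in which case it equals $-\frac12$ while $R_t=\frac12$. Therefore
$$R_t=|R_{t-1}+\xi_t|,\qquad R_t^3\le(R_{t-1}+\xi_t)^3+\tfrac14. \tag{1}$$

**Square.** With $\mu=f/r\le1$, we have $\mathbb E\xi_t\le0$ and $\mathbb E\xi_t^2\le\mu+(1-\mu)^2\le1$. Hence
$$\mathbb E R_t^2-\mathbb E R_{t-1}^2=2\,\mathbb E R_{t-1}\,\mathbb E\xi_t+\mathbb E\xi_t^2\le1. \tag{2}$$
So $\mathbb E N_t\le\mathbb E R_t+\frac12\le\sqrt{t+1/4}+\frac12\le\sqrt t+1$, which gives the upper bound.

**Cube.** Now let $f=r\ge2$. Then $\xi_t$ has mean $0$, variance $v=1-1/r\ge\frac12$ and third moment $v(1-2/r)\le v$. The equality in (2) gives $\mathbb E R_m^2=vm+\frac14$. Expanding the cube in (1) gives
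$$\mathbb E R_t^3-\mathbb E R_{t-1}^3\ \le\ 3v\,\mathbb E R_{t-1}+v+\tfrac14\ \le\ 3v\left(\mathbb E R_{t-1}+\tfrac12\right)\ =\ 3v\,\mathbb E N_t.$$
Sum over $t\le m$ and use Jensen's inequality $\mathbb E R_m^3\ge(\mathbb E R_m^2)^{3/2}$:
$$3vm\,\bar N\ \ge\ \left(vm+\tfrac14\right)^{3/2}-\tfrac18\ \ge\ (vm)^{3/2}.$$
Thus $\bar N\ge\frac13\sqrt{vm}\ge\frac13\sqrt{m/2}$. ∎

*Proof of Thm. 1.* First suppose that packets join all their queues at their nominal times. Given the permutation, Property 1 shows that Lemma 1 applies to every link $\ell$, with $r=r(\ell)$ and with $f$ the number of flows that can use $\ell$. Hence $q(m)\le\sqrt m+1$.

**Fully loaded links.** The destination of a host is uniform over the other hosts. So a given edge switch has a flow between two of its own hosts with probability at most $w\frac{w-1}{n-1}\le\frac{w^2}{n}\le\frac14$. If it has none, its $w$ uplinks and the $w$ downlinks into it all have $f=r=w$. Each of these two layers contains a fifth of the queues, so
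$$q_\uparrow(m),\ q_\downarrow(m)\ \ge\ \frac15\cdot\frac34\cdot\frac13\sqrt{\frac m2}\ \ge\ \frac{\sqrt m}{29}.$$

**Fixed latencies.** Restoring the offsets and transit times postpones each arrival by at most $c=5\lambda+4$. For every $p$, the $p$-th arrival to a queue and the $p$-th departure from it are then postponed by at most $c$. The part of $[0,m]$ between them changes in length by at most $c$. A queue receives at most $m$ packets in expectation, so its expected time average changes by at most $c$. ∎

## B Proof of Thm. 2: Bounded Queues

**Proof overview.** We divide the traffic into streams that cross links whole, and bound the delay one layer at a time. All $O(1)$ terms depend only on $k$ and $\lambda$.

**Lemma 2** (Cruz [7]). *Suppose that a queue receives at most $\tau+b$ packets in every closed interval of length $\tau\ge0$. Then each packet leaves within time $b$ of its arrival, and the queue size never exceeds $b+1$.*

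*Proof.* Consider a packet that arrives at time $u$, in a busy period that began at time $s$. It is among the first $u-s+b$ packets of that period, so it leaves by time $u+b$. The packets present at any moment thus leave within time $b$, at least one time unit apart. ∎

*Proof of Thm. 2.* Call a stream of packets *$\rho$-regular* at some point of the network if at most $\rho\tau+O(1)$ of them pass that point in any interval of length $\tau$. Three rules follow from the definition.

- Merging a bounded number of regular streams adds their rates.
- A pointer splits a $\rho$-regular stream into $w$ streams that are $(\rho/w)$-regular, since each port gets at most $a/w+1$ out of any $a$ consecutive packets.
- Delaying each packet by at most $D=O(1)$ preserves $\rho$-regularity, even with reordering. Indeed, the packets that emerge in an interval of length $\tau$ entered in an interval of length $\tau+D$.

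**Streams.** Consider Ofan or pOfan. Each flow is $1$-regular when it enters the network. An edge pointer that serves $f$ flows splits them into $w$ *edge streams*, each $(f/w)$-regular. The packets of an edge stream share their source edge switch, their index $i$ and their destination edge switch. They therefore use a single $E\to A$ link and a single $A\to E$ link.

These packets also enter the aggregation switch through one port and have one destination pod. So an aggregation pointer is fed by whole edge streams, drawn from, say, $f'$ flows in total. It splits them into $w$ *core streams*, each of which uses a single $A\to C$ link and a single $C\to A$ link. If the first layer has $O(1)$ delay, the three rules show that these core streams are $(f'/w^2)$-regular.

**Induction over layers.** Take a link $\ell$, and assume that all earlier layers have $O(1)$ delay. Depending on its layer, the traffic of $\ell$ is a union of whole edge streams, a union of whole core streams, or one flow. In each case, a stream drawn from $f$ flows is $(f/r(\ell))$-regular when it reaches $\ell$.

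A flow that can use $\ell$ contributes to only one of these streams, because $\ell$ fixes the relevant coordinates of the label. By Property 1, the rates add up to at most $1$. Lemma 2 now bounds the delay and the queue size at $\ell$ by $O(1)$, which completes the induction.

**Host rotation.** In DRB and Ethereal, a flow with $s$ shortest paths sends a $(1/s)$-regular stream along each. By Property 1, the rates on any link add up to at most $1$, and the same induction applies.

**Lower bound.** All but $O(1)$ packets of each flow are delivered by time $m$. Each of them spends at least one time unit in a downlink queue. It also spends one in an uplink queue if its flow leaves its edge switch, which has probability at least $3/4$. Hence $q_\uparrow(m)$ and $q_\downarrow(m)$ are at least $\frac3{20}-O(1/m)$. ∎

**The periodic model.** Lemma 2 also bounds the $N\,D/D/1$ queues with which [1] models these schemes, since $N$ periodic sources of total rate at most one supply at most $\tau+N$ packets in time $\tau$.

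## C Proof of Thm. 3: Upstream Delays

**Proof overview.** We bound all delays in terms of the labels alone (Step 1). This turns an excess of packets routed through a downlink into a backlog (Step 2). We then produce such an excess while keeping the traffic offered to the uplinks fixed (Step 3).

We use two textbook results [14]. Doob's inequality states that partial sums $Z(t)$ of independent centered variables satisfy $\mathbb E\max_{t\le m}Z(t)^2\le4\,\mathbb E Z(m)^2$. The central limit theorem implies that, for each fixed $x$, the probability $\Pr(\mathrm{Bin}(K,\frac12)-\frac K2\ge x\sqrt K)$ has a positive limit as $K\to\infty$.

*Proof of Thm. 3.* The $E\to A$ queues have no queue upstream of them, so Appendix A already gives $q_\uparrow(m)=\Omega(\sqrt m)$. It remains to prove the upper bound and the downlink lower bound.

**Step 1: upper bound.** Fix the permutation. Let $S_\ell(t)$ count the packets routed through $\ell$ among the first $t$ packets of all flows. Define
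$$b=1+2\max_\ell\ \max_{0\le t\le m}\ |S_\ell(t)-\mathbb E S_\ell(t)|.$$
By Property 1, the increments of $S_\ell$ are independent with mean and variance at most one. Doob's inequality, summed over the $5n$ links, gives $\mathbb E b\le1+2\sqrt{20nm}$. An interval of length $\tau$ contains at most $\tau+1$ integers, so it contains the nominal times of at most $\tau+b$ packets routed through any given link.

The *age* of a packet is the time elapsed since its nominal time. Set $D_1=\lambda$ and $D_{j+1}=2D_j+b+\lambda$. We claim that a packet that has crossed only layers before the $j$-th joins its next queue at age at most $D_j$. This is clear for $j=1$. If it holds for $j$, a queue of layer $j$ receives at most $\tau+D_j+b$ packets in any interval of length $\tau$. By Lemma 2, it holds each for at most $D_j+b$. Adding the link latency proves the claim for $j+1$.

Lemma 2 also bounds every queue size by $D_5+b+1=O(b)$. Hence $q(m)=O(\sqrt m)$.

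Define $b_\uparrow\le b$ in the same way as $b$, with the maximum taken over uplinks only. The first two rounds of the induction involve only uplinks. So every packet joins its first downlink queue at age at most $3b_\uparrow+7\lambda$.

**Step 2: from excess to backlog.** Fix a derangement in which all flows leave their pods, and two hosts $h,h'$ under one edge switch have destinations under different edge switches. For example, send each host to its counterpart in the next pod, and then exchange the destinations of two hosts under different edge switches of one pod. This derangement has a positive probability that does not depend on $m$, so we may condition on it.

Let $\ell$ be the downlink from aggregation switch $1$ into the edge switch of $h$'s destination. Fix a time $u\in[m/2,m]$, and put $t=\lfloor u\rfloor$ and $S=S_\ell(t)$. Then $S$ has mean $t$ and variance at most $m$. The $S$ packets belong to $w$ flows, and at time $u$:

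- at most $t$ of them have been transmitted on $\ell$;
- at most $w(3b_\uparrow+7\lambda+1)$ have yet to join a downlink queue, by Step 1;
- at most $w(\lambda+1)$ are propagating from a core to the aggregation switch of $\ell$.

The others are in downlink queues. The total size $V(u)$ of the downlink queues therefore satisfies
$$V(u)\ \ge\ S-t-3w\,b_\uparrow-w(8\lambda+2). \tag{3}$$

**Step 3: exchanging labels.** Let $\mathcal G$ reveal the labels of all hosts other than $h$ and $h'$. For each round, let it also reveal the *unordered* pair of labels drawn by $h$ and $h'$. A label selects the same two uplinks for either host, so $\mathcal G$ determines $b_\uparrow$.

It also determines the number $K$ of rounds, among the first $t$, in which exactly one of the two labels has $i=1$. Given $\mathcal G$, independent fair coins decide in which of these rounds that label belongs to $h$. Since $h'$ cannot use $\ell$,
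$$S=\mathbb E[S\mid\mathcal G]+B-K/2,\qquad\text{where } B\sim\mathrm{Bin}(K,\tfrac12)\text{ given }\mathcal G.$$
Thus (3) gives $V(u)\ge B-K/2-W$, where
$$W=\big|\mathbb E[S\mid\mathcal G]-t\big|+3w\,b_\uparrow+w(8\lambda+2)$$
is determined by $\mathcal G$. The first term has mean at most $\mathbb E|S-t|\le\sqrt m$. Together with Step 1, this gives $\mathbb E W\le C\sqrt m$ for some $C=C(k,\lambda)$.

By Markov's inequality, $W\le4C\sqrt m$ with probability at least $3/4$. Also, $K$ is binomial with $t\ge m/2-1$ trials and parameter $2(w-1)/w^2\ge1/w$. By Chebyshev's inequality, $K\ge m/(4w)$ with probability at least $3/4$ for large $m$. Both events are determined by $\mathcal G$, and they hold together with probability at least $1/2$.

When they do, $\sqrt m\le2\sqrt{wK}$, so
$$B-K/2\ \ge\ 2(4C+1)\sqrt{wK}\quad\Longrightarrow\quad V(u)\ge\sqrt m.$$
By the central limit theorem, for large $m$ the event on the left then has conditional probability at least some $\delta=\delta(k,\lambda)>0$. Hence $\mathbb E V(u)\ge\frac\delta2\sqrt m$, uniformly over $u\in[m/2,m]$. Averaging over $[0,m]$ and dividing by $5n$ gives $q_\downarrow(m)=\Omega(\sqrt m)$. ∎
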